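# THE POWER AND THE LIMITS OF UNSOUND AXIOMS FOR DEPENDENCIES IN DIRECTED ACYCLIC GRAPHS

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

A directed acyclic graph (DAG) decides, by d-separation, which statements $I(x,z,y)$, read "$x$ is independent of $y$ given $z$", are true. Geiger [1] proved that no finite set of Horn axioms derives all the single consequences of such statements, and conjectured that disjunctive axioms do no better. In both cases the axioms are meant to hold in every DAG. For Horn axioms this requirement is unavoidable. A disjunctive axiom, however, may be false and yet never yield a false single consequence, because a conclusion has to be reached in each of its cases.

We therefore ask: for which $m$ is there a finite set of axioms, **true or false**, that derives exactly the consequences with at most $m$ disjuncts? We show that such a set exists if and only if $m=1$. Here a DAG may contain hidden nodes, derivations use only the given variables, and axioms do not refer to the set of all variables. For $m=1$ it suffices to add one false axiom to the standard ones. We also determine which axioms can be used in this way, and we treat single consequences without hidden nodes by one further axiom, which does refer to the set of all variables.

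Section 2 gives the terminology, the new axiom and the related work. Section 3 proves the positive result and section 4 the negative one. Section 5 contains the two extensions, and section 6 concludes.

## 2. DEPENDENCY MODELS

Let $V$ be a finite set of variables. The letters $x,y,z,w,s$ denote subsets of $V$, the letters $\alpha,\beta,\gamma,\dots$ denote single elements, and juxtaposition denotes union. A *statement* over $V$ is a triple $I(x,z,y)$ of disjoint sets. It is *trivial* if $x$ or $y$ is empty, and *elementary* if both are singletons. A *model* on $V$ is a set of statements that includes the trivial ones.

A path in a DAG is *active* given $z$ if each of its head-to-head nodes is in $z$ or has a descendant in $z$, and none of its other nodes is in $z$. The DAG *obeys* $I(x,z,y)$ if no path between $x$ and $y$ is active given $z$, and *violates* it otherwise. Deleting edges preserves every statement that is obeyed.

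If the nodes of a DAG $D$ include $V$, we write $M_V(D)$ for the set of statements over $V$ that $D$ obeys, and call the other nodes *hidden*. A disjunction of statements is a *consequence* of a set of statements $S$ if every such DAG that obeys $S$ obeys one of the disjuncts. A consequence with one disjunct is a *single consequence*.

An *axiom* is an implication from a finite conjunction of statements to a finite disjunction of statements. Its arguments are formed from set variables and element variables by union, intersection and difference. It may have side conditions requiring such expressions to be empty or nonempty. A model on $V$ *satisfies* the axiom if it satisfies every instance over $V$. The restrictions of the model to subsets of $V$ then satisfy it too. An axiom *holds* in a DAG if the model on all its nodes satisfies it.

A *derivation* from $S$ over $V$ is a case analysis. Each step takes an instance whose antecedents are available on the current branch, and opens one branch for each of its disjuncts. A disjunction is derived when every branch contains one of its disjuncts. Since there are finitely many statements over $V$, every branch can be continued until it satisfies all the axioms. Hence a disjunction is derivable from $S$ by a set of axioms **A** iff every model on $V$ that contains $S$ and satisfies **A** contains one of the disjuncts.

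**Definition:** A set of axioms is *$m$-exact* if, for every $V$ and every $S$ over $V$, a disjunction of at most $m$ statements over $V$ is derivable from $S$ iff it is a consequence of $S$.

The axioms themselves are not required to hold in DAGs. The following ones do hold in all DAGs [2]. Their models are known as gaussoids [3].

(1.a) Symmetry: $I(x,z,y)\to I(y,z,x)$

(1.b) Decomposition-Composition: $I(x,z,yw)\leftrightarrow I(x,z,y)\ \&\ I(x,z,w)$

(1.c) Intersection: $I(x,zw,y)\ \&\ I(x,zy,w)\to I(x,z,yw)$

(1.d) Weak union: $I(x,z,yw)\to I(x,zw,y)$

(1.e) Contraction: $I(x,z,y)\ \&\ I(x,zy,w)\to I(x,z,yw)$

(1.f) Weak transitivity: $I(\alpha,z,\beta)\ \&\ I(\alpha,z\gamma,\beta)\to I(\alpha,z,\gamma)$ or $I(\gamma,z,\beta)$

We use symmetry and decomposition without mention. By (1.b), a model of these axioms is determined by its elementary statements.

Let **T** consist of (1.a)–(1.f) and the following axiom, in which $z$ and $w$ may overlap:

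(2) **Bottleneck:** $I(\alpha,z\gamma,\beta)\to I(\alpha,z,\beta)$ or $I(\alpha,w\gamma,\beta)$

It says that a variable which destroys a dependency in one context destroys it in every context. For $z=\delta$ and $w=\emptyset$, it is the chordality axiom of [1] with the second antecedent deleted. This instance is false in the DAG formed by $\alpha\to\gamma\to\beta$ and $\alpha\to\delta\to\beta$.

Axiom (2) does hold in every *forest*, that is, every DAG with at most one path between any two nodes. If the path between $\alpha$ and $\beta$ is active given $z$ but not given $z\gamma$, then $\gamma$ lies on it and is not head-to-head. Every set containing $\gamma$ then blocks it.

**Example:** Let $S$ consist of $I(\beta,\alpha_i,\alpha_{i+1})$ for all $i$ modulo $n$, and let $A=\{\alpha_1,\dots,\alpha_n\}$. We derive $I(\beta,\emptyset,\alpha_1)$. For each $i$, axiom (2) gives

$$I(\beta,\emptyset,\alpha_{i+1})\quad\text{or}\quad I(\beta,A-\alpha_{i+1},\alpha_{i+1}).$$

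If the first alternative occurs for some $i$, contraction carries it around the cycle to $\alpha_1$. On the one remaining branch, intersection gives $I(\beta,\emptyset,A)$. Although the derivation used a false axiom, Theorem 3.1 guarantees that its conclusion is correct.

Besides his theorem on Horn axioms, Geiger [1] excludes bounded complete sets of valid functional-restricted axioms. Studený [4, Remark 3.5] and Li [5] show that axioms cannot characterize the models of DAGs without hidden nodes, since these models are not closed under restriction. That argument does not concern the derivation of consequences. Sadeghi's conditions for a model to be graphical [6] refer to an auxiliary ordering of the variables, and so are not axioms in the present sense.

The closest positive results concern trees. Geiger and Pearl [7] reduce an active path to a singly connected subgraph, which is our Lemma 3.2. De Campos [8] studies properties special to singly connected networks. Becker, Geiger and Meek [9] and Peña [10, 11] use weak transitivity to read dependencies from a given tree, polytree or covariance graph. The inductions in Lemmas 3.3 and 3.4 follow their method, and one direction of Lemma 3.5(d) is the decomposable transitivity of [9]. In our setting no graph is given and the premises are arbitrary.

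## 3. AXIOMATIZABILITY OF SINGLE CONSEQUENCES

**THEOREM 3.1:** The set **T** is 1-exact. That is, a statement is derivable from $S$ by (1.a)–(1.f) and (2) iff every DAG that obeys $S$, with hidden nodes allowed, obeys that statement.

The proof rests on two facts. Lemma 3.2 shows that a DAG which violates a statement has a subgraph that is a forest and still violates it. Lemma 3.6 shows that if a model of **T** omits an elementary statement, then some DAG obeys the model and violates that statement. The theorem follows from these in a few lines.

Suppose that $\sigma$ is not a consequence of $S$. By Lemma 3.2, some forest obeys $S$ and violates $\sigma$. Its model on $V$ satisfies **T**, so $\sigma$ is not derivable.

Conversely, suppose that $\sigma$ is not derivable. Some model of **T** contains $S$ and omits $\sigma$. By composition it omits an elementary part of $\sigma$. Lemma 3.6 supplies a DAG that obeys $S$ and violates $\sigma$.

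It remains to prove the lemmas.

**Definition:** A *comb* with ends $\alpha,\beta$ is a DAG consisting of a path between $\alpha$ and $\beta$ (the *spine*), a directed path out of each head-to-head node of the spine (its *tooth*), and isolated nodes. A tooth may have length zero. The teeth are disjoint, and each meets the spine only in its first node. The last node of a tooth is its *tip*.

Every comb is a forest.

**Lemma 3.2** ([7]): If $D$ violates $I(\alpha,z,\beta)$, then so does some comb with ends $\alpha,\beta$ obtained by deleting edges of $D$.

**Proof:** Choose an active path $P$, together with a directed path from each of its head-to-head nodes to $z$, so that the sum of all the lengths is least. Each directed path then meets $z$ only in its last node.

Suppose that the directed path from $\gamma$ returns to $P$, first at $\delta$. Replace the part of $P$ between $\gamma$ and $\delta$ by this directed segment. If $\delta$ is now head-to-head, the rest of the directed path leads from it to $z$. Otherwise $\delta$ was not head-to-head on $P$ either, so $\delta\notin z$. The new path is active and the sum is smaller, a contradiction.

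Suppose next that the directed paths from $\gamma$ and $\gamma'$ meet. Let $\delta$ be the first node of the former that lies on the latter. Replace the part of $P$ between $\gamma$ and $\gamma'$ by $\gamma\to\cdots\to\delta\leftarrow\cdots\leftarrow\gamma'$, and keep one directed path from $\delta$ to $z$. Again the path is active and the sum is smaller. Thus the chosen paths form a comb. □

In a comb we may assume that a prescribed end $\alpha$ has no parent. Reverse the maximal initial segment $\alpha\leftarrow\cdots\leftarrow\delta$ of the spine. This changes neither the head-to-head nodes nor their descendants, and hence changes no statement.

In the next four lemmas, $M$ is a model on $V$ that satisfies **T**, and to assert a statement means that it belongs to $M$. Call $M$ *monotone* if $I(\alpha,z\gamma,\beta)$ always implies $I(\alpha,z,\beta)$.

**Lemma 3.3:** If $M$ is monotone and omits $I(\alpha,z,\beta)$, then some DAG obeys $M$ and violates $I(\alpha,z,\beta)$.

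**Proof:** Join two elements $\mu,\nu$ of $z\alpha\beta$ when $I(\mu,\emptyset,\nu)\notin M$. Let $x$ be the component of $\alpha$ in this graph, and let $y=z\alpha\beta-x$. Composition gives $I(x,\emptyset,y)$. If $\beta$ were in $y$, weak union would give $I(\alpha,z,\beta)$. So there is a shortest path $\alpha=\nu_0,\nu_1,\dots,\nu_k=\beta$.

Let $D$ have one hidden common parent for each pair $\nu_{i-1},\nu_i$, and no other edges. The elementary statements over $V$ that $D$ violates are, up to symmetry,

$$I(\nu_i,w,\nu_j)\qquad\text{with } i<j \text{ and } w\supseteq\{\nu_{i+1},\dots,\nu_{j-1}\}.$$

They include $I(\alpha,z,\beta)$. We show by induction on $j-i$ that none of them is in $M$. By monotonicity we may take $w=\{\nu_{i+1},\dots,\nu_{j-1}\}$. The case $j-i=1$ is then the definition of the graph.

For $j-i\ge2$, put $s=w-\nu_{j-1}$. The path has no chords, so composition gives $I(\nu_i s,\emptyset,\nu_j)$, and hence $I(\nu_i,s,\nu_j)$. If $I(\nu_i,w,\nu_j)$ also held, weak transitivity would give $I(\nu_i,s,\nu_{j-1})$ or $I(\nu_{j-1},s,\nu_j)$. The induction hypothesis excludes both. □

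**Lemma 3.4:** If $M$ is not monotone, then $V$ has a partition into nonempty sets $L,\{\gamma\},R$ with $I(L,\gamma,R)$.

**Proof:** Suppose that $M$ contains $I(\alpha,z\gamma,\beta)$ but not $I(\alpha,z,\beta)$. By (2), it contains $I(\alpha,w,\beta)$ whenever $\gamma\in w$.

Join two elements $\mu,\nu$ of $V-\gamma$ when $I(\mu,V-\mu\nu,\nu)\notin M$. Repeated intersection gives $I(x,V-xy,y)$ for any disjoint $x,y\subseteq V-\gamma$ with no edge between them. If $\alpha$ and $\beta$ lie in different components, we can therefore take $L$ to be the component of $\alpha$.

Otherwise let $\alpha=\nu_0,\dots,\nu_k=\beta$ be a shortest path, and put $w_i=V-\{\nu_0,\dots,\nu_i\}$. We show that $I(\nu_0,w_i,\nu_i)\notin M$ for $1\le i\le k$. This is a contradiction, since $\gamma\in w_k$.

For $i=1$ the claim is the definition of an edge. Assume it for $i$, and write $w=w_{i+1}$ and $x=\{\nu_0,\dots,\nu_{i-1}\}$. As there are no chords, $I(x,w\nu_i,\nu_{i+1})$ holds. If $I(\nu_0,w,\nu_{i+1})$ held, weak transitivity would leave two cases.

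*Case 1:* $I(\nu_0,w,\nu_i)$. Composition and weak union give $I(\nu_0,w_i,\nu_i)$, contrary to the claim for $i$.

*Case 2:* $I(\nu_i,w,\nu_{i+1})$. Contraction gives $I(x\nu_i,w,\nu_{i+1})$, and weak union gives $I(\nu_i,wx,\nu_{i+1})$. But $\nu_i$ and $\nu_{i+1}$ are joined by an edge. □

**Lemma 3.5:** Let $L,\{\gamma\},R$ partition $V$, with $I(L,\gamma,R)$. For $z\subseteq V-\gamma$, write $z_L=z\cap L$ and $z_R=z\cap R$. The following hold for $\alpha,\alpha'\in L-z$ and $\beta\in R-z$, and likewise with $L$ and $R$ exchanged.

(a) $I(\alpha,z\gamma,\beta)$.

(b) $I(\alpha,z\gamma,\alpha')$ iff $I(\alpha,z_L\gamma,\alpha')$.

(c) $I(\alpha,z,\gamma)$ iff $I(\alpha,z_L,\gamma)$.

(d) $I(\alpha,z,\beta)$ iff $I(\alpha,z_L,\gamma)$ or $I(\gamma,z_R,\beta)$.

(e) $I(\alpha,z,\alpha')$ iff $I(\alpha,z_L,\alpha')$ & [ $I(\alpha,z_L\gamma,\alpha')$ or $I(\gamma,\emptyset,z_R)$ ].

**Proof:** Weak union gives $I(x,s\gamma,y)$ for all $x\subseteq L$ and $y\subseteq R$, and all $s$ disjoint from them. This includes (a). Contraction and weak union also give the general rule

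$$\text{if } I(\alpha\alpha',s,y), \text{ then } I(\alpha,s,\alpha') \text{ iff } I(\alpha,sy,\alpha'). \tag{*}$$

Part (b) is (\*) with $s=z_L\gamma$ and $y=z_R$.

For (c), combine $I(\alpha,z_L\gamma,z_R)$ with the left side by intersection, or with the right side by contraction. Either way we obtain $I(\alpha,z_L,\gamma z_R)$, which implies both sides.

For (d), part (a) shows that $I(\alpha,z,\beta)$ is equivalent to "$I(\alpha,z,\gamma)$ or $I(\gamma,z,\beta)$". One direction is weak transitivity and the other is contraction. Now apply (c) on each side.

For (e), suppose first that $I(\gamma,\emptyset,z_R)$. Contraction gives $I(L\gamma,\emptyset,z_R)$, hence $I(\alpha\alpha',z_L,z_R)$, and (\*) proves (e). Otherwise, composition provides $\delta\in z_R$ with $I(\gamma,\emptyset,\delta)\notin M$. In each use of weak transitivity below, the two cases differ only by exchanging $\alpha$ and $\alpha'$, so we treat one.

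Assume $I(\alpha,z_L,\alpha')$ and $I(\alpha,z_L\gamma,\alpha')$. Weak transitivity gives, say, $I(\alpha,z_L,\gamma)$, and composition gives $I(\alpha,z_L,\gamma\alpha')$. Contraction with $I(\alpha,z_L\gamma\alpha',z_R)$, followed by weak union, gives $I(\alpha,z,\alpha')$.

Conversely, assume $I(\alpha,z,\alpha')$. We first prove $I(\alpha,z\gamma,\alpha')$. If it fails, axiom (2) lets us delete the elements of $z$ one at a time, so $I(\alpha,s,\alpha')$ holds for every $s\subseteq z$. Weak transitivity for $s=z_L$ and $s=z_L\delta$ gives, say, $I(\alpha,z_L,\delta)$. By (d) and the choice of $\delta$, we have $I(\alpha,z_L,\gamma)$. Composition and weak union now give $I(\alpha,z_L\gamma,\alpha')$, and (b) gives $I(\alpha,z\gamma,\alpha')$ after all.

Thus $I(\alpha,z\gamma,\alpha')$ holds, and by (b) so does $I(\alpha,z_L\gamma,\alpha')$. Weak transitivity gives, say, $I(\alpha,z,\gamma)$, and (c) gives $I(\alpha,z_L,\gamma)$. Contraction yields $I(\alpha,z_L,\alpha')$. □

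**Lemma 3.6:** If $M$ omits an elementary statement $\sigma$, then some DAG obeys $M$ and violates $\sigma$.

**Proof:** We use induction on $|V|$. Lemma 3.3 handles the monotone case. Otherwise take $L,\gamma,R$ from Lemma 3.4. The restrictions of $M$ to $L\gamma$ and $R\gamma$ satisfy **T** and have fewer variables.

Suppose that forests $D_L$ and $D_R$ obey these two restrictions, share only the node $\gamma$, and that $\gamma$ has no parent in $D_R$. Their union $D$ is a forest, so $M_V(D)$ satisfies **T**. It contains $I(L,\gamma,R)$, and it agrees with $D_L$ on $L\gamma$ and with $D_R$ on $R\gamma$.

Lemma 3.5 therefore applies to both $M$ and $M_V(D)$. Its formulas cover all elementary statements, and their right sides involve only the two restrictions and contain no negation. Hence $D$ obeys $M$.

It remains to choose the forests so that $D$ violates $\sigma$. After exchanging $L$ and $R$ if necessary, $\sigma$ is the left side of one of (b)–(e), and the corresponding right side is false in $M$. Thus $M$ omits the statements in one row of the following table. Conversely, any model covered by Lemma 3.5 that omits them also omits $\sigma$.

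| Form of $\sigma$ | Over $L\gamma$ | Over $R\gamma$ |
|---|---|---|
| (b) | $I(\alpha,z_L\gamma,\alpha')$ | none |
| (c) | $I(\alpha,z_L,\gamma)$ | none |
| (d) | $I(\alpha,z_L,\gamma)$ | $I(\gamma,z_R,\beta)$ |
| (e) | $I(\alpha,z_L,\alpha')$ | none |
| (e) | $I(\alpha,z_L\gamma,\alpha')$ | $I(\gamma,\emptyset,\delta)$ for some $\delta\in z_R$ |

By induction and Lemma 3.2, choose combs $D_L$ and $D_R$, with fresh hidden nodes, that obey the restrictions and violate the listed statements. For "none", let $D_R$ have no edges. In the other rows $\gamma$ is an end of $D_R$, so we may assume that it has no parent there. Their union is the required DAG. □

## 4. NON AXIOMATIZABILITY FOR TWO DISJUNCTS

One might expect a weaker false axiom to do for two disjuncts what (2) does for one. This is impossible.

**THEOREM 4.1:** For $m\ge2$, no finite set of axioms in the sense of section 2, true or false, is $m$-exact.

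Call a DAG *thin* if every node has at most two parents and at most two children. Lemma 4.3 shows that the axioms of a 2-exact set hold in all thin DAGs. Lemma 4.4 shows that a finite set of axioms which hold in all thin DAGs misses some single consequence. Since an $m$-exact set is 2-exact, the theorem follows.

We use one standard tool. The *projection* $G^*$ of a DAG $G$ on $V$ has an edge $\mu\to\nu$ when $G$ has a directed path from $\mu$ to $\nu$ with hidden interior. It has an edge $\mu\leftrightarrow\nu$ when some hidden node has such paths to both $\mu$ and $\nu$. Active paths in $G^*$ are defined as before: a node is head-to-head when both of its path edges have arrowheads at it, and descendants are taken along directed edges. The statements obeyed by $G^*$ are exactly $M_V(G)$ ([12]; see also [13]).

**Lemma 4.2:** Let $H$ be a DAG with node set $V$ and no three mutually adjacent nodes, and let $G$ be a DAG that obeys $M_V(H)$.

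(a) Every path of $G^*$ runs along a path of $H$ with the same head-to-head nodes.

(b) If all pairs adjacent in $H$ are adjacent in $G^*$, then $M_V(G)=M_V(H)$.

**Proof:** (a) Nonadjacent nodes of a DAG are separated by some set. Hence nodes that are nonadjacent in $H$ are nonadjacent in $G^*$.

Let $\mu,\nu,\mu'$ be consecutive on a path of $G^*$. Then $\mu$ and $\mu'$ are nonadjacent in $H$, so some $I(\mu,s,\mu')$ holds in both graphs. In each graph $s$ blocks the path $\mu,\nu,\mu'$. In each graph, therefore, $\nu$ is head-to-head on it iff $\nu\notin s$.

(b) Take a path of $H$ that is active given $z$, and a path of $G^*$ along it. By (a) they have the same head-to-head nodes. Let $\nu$ be one of these, let $\mu$ be a neighbor of $\nu$ on the path, and let $\nu\to\cdots\to\delta\in z$ be a directed path of $H$.

The path $\mu\to\nu\to\cdots\to\delta$ has a counterpart in $G^*$ whose first edge has an arrowhead at $\nu$. By (a) this counterpart has no head-to-head node, so it is directed from $\nu$ onward. Thus our path is active in $G^*$ as well. □

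**Lemma 4.3:** If **A** is 2-exact, then its axioms hold in every thin DAG.

**Proof:** Let $D$ be thin. We embed it in a DAG whose edges are all needed to violate two particular statements.

Color the edges of $D$ with colors 1 and 2, so that edges with a common head or a common tail get different colors. This is possible because splitting each node into a head copy and a tail copy gives a bipartite graph of degree at most two. By adding two disjoint edges on new nodes, we may assume that both colors occur. Each color class is a union of node-disjoint directed paths.

Subdivide every edge by a new node, its *midpoint*. For each color $j$, list the paths of that color in some order. Join the last node of each path to the first node of the next by a new common child, a *link* of color $j$. This produces one path $Q_j$, with ends $\alpha_j$ and $\beta_j$, whose head-to-head nodes are exactly its links.

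Let $H$ be the resulting DAG and $V$ its set of nodes. Every edge of $H$ lies on $Q_1$ or $Q_2$. Every edge joins a node of $D$ to a midpoint or a link, so $H$ has no triangle. The projection of $H$ on the nodes of $D$ is $D$.

Let $z_j$ consist of the links of color $j$ and the midpoints of the other color. Then $Q_j$ is active given $z_j$, so $H$ violates both statements $\sigma_j=I(\alpha_j,z_j,\beta_j)$.

By exactness, "$\sigma_1$ or $\sigma_2$" is not derivable from $M_V(H)$. So some model $M\supseteq M_V(H)$ satisfies **A** and omits both statements. The disjunction is not derivable from $M$ either. By exactness again, some DAG $G$ obeys $M$ and violates both statements.

Consider a path of $G^*$ between $\alpha_j$ and $\beta_j$ that is active given $z_j$. We apply Lemma 4.2(a).

- The path contains no midpoint of the other color, since that node is in $z_j$ and would not be head-to-head.
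- It contains no link of the other color. Such a link would be head-to-head and outside $z_j$, so it would need a child in $G^*$. This child would be one of its two neighbors. The link would then fail to be head-to-head on a two-edge path between those neighbors, contrary to Lemma 4.2(a).

The path therefore runs along all of $Q_j$. As this holds for both colors, Lemma 4.2(b) gives $M_V(G)=M_V(H)$. Since $M_V(H)\subseteq M\subseteq M_V(G)$, we conclude that $M=M_V(H)$. Hence the axioms hold in $H$ and, by restriction, in $D$. □

The next lemma uses cyclic antecedents of the kind found in [14, 15, 16]. It also borrows from [1] the idea of letting one argument of a statement stand for several nodes with different roles.

**Lemma 4.4:** If **A** is a finite set of axioms that hold in all thin DAGs, then some single consequence is not derivable by **A**.

**Proof:** Choose $n\ge3$ larger than the number of statements, and the number of element variables, in every axiom of **A**. Let $V$ consist of an element $\beta$ and disjoint sets $A_1,\dots,A_n$ of size $n$. With indices modulo $n$, let $M_i$ consist of the statements

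$$I(\beta,z,y),\qquad \emptyset\ne y\subseteq A_{i+1},\quad A_i\subseteq z\subseteq A_iA_{i+1}-y,$$

and their symmetric images. Let $M$ be the union of the $M_i$ and the trivial statements.

The statement $I(\beta,\emptyset,A_1)$ is not in $M$, but it is a consequence of $M$. Otherwise, in a counterexample, take a shortest path without head-to-head nodes from $\beta$ to $\bigcup A_i$. If it ends in $A_{i+1}$, then $I(\beta,A_i,A_{i+1})$ forces it to pass through $A_i$, which gives a shorter such path. It therefore suffices to show that $M$ satisfies **A**.

Fix an instance of an axiom. The sets $M_i$ are disjoint, so one of them contains no statement of the instance. Rotate the indices so that this is $M_n$. In each $A_i$ choose an element $\delta_i$ that is not the value of an element variable.

Construct a DAG $D$ on $V$ and new nodes $h_i,g_i,r_i,t_i,u_{il}$, with the following edges. An arrow to or from a set stands for one arrow for each of its elements.

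$$
\begin{aligned}
&h_0\to\beta,\qquad h_{i-1}\to A_i &&(1\le i\le n),\\
&h_{i-1}\to r_i\to h_i,\qquad A_i\to t_i\leftarrow g_i\to A_{i+1} &&(1\le i<n),\\
&A_i\leftarrow u_{il}\to A_l &&(1\le i,\ \ i+2\le l\le n).
\end{aligned}
$$

For $x\subseteq V$, let $\hat x$ be $x$ together with $r_i$ and $t_i$ for every $i<n$ such that $\delta_i\in x$.

*Claim:* $D$ obeys $I(\hat x,\hat z,\hat y)$ iff $I(x,z,y)\in M-M_n$.

We first show how the claim completes the proof. The map $x\mapsto\hat x$ commutes with union, intersection and difference, preserves emptiness and nonemptiness, and fixes the values of the element variables. So it turns our instance into an instance of the same axiom over $\hat V$. By the claim, corresponding statements have the same truth values in $M$ and in $D$.

Every node of $\hat V$ has at most one child in $D$. While some node has more than two parents, route two of its incoming edges through one new hidden node. While some hidden node has more than two children, do the same with two of its outgoing edges. These steps preserve the projection on $\hat V$ and end in a thin DAG. The instance is therefore true in $D$, and hence in $M$.

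*Proof of the claim, "if".* By weak union it suffices to verify $I(\beta,\hat A_i,\hat A_{i+1})$ for $1\le i<n$. Suppose it fails, and take a shortest path from $\beta$ to $\hat A_{i+1}$ that is active given $\hat A_i$. Its interior avoids $\hat A_{i+1}$. It also avoids the following nodes.

- The node $r_i$, which is in $\hat A_i$ and has only one parent.
- Every $t_l$ with $l\ne i$, which has no child and is outside $\hat A_i$.
- Every node of $A_l$ with $l\ne i,i+1$. Such a node cannot be an active head-to-head node, and it has no child other than $t_l$.
- The node $t_i$. One of its two neighbors on the path would be in $A_i$ and would not be head-to-head.

Without these nodes, a path from $\beta$ can reach only $h_0,\dots,h_{i-1}$, $r_1,\dots,r_{i-1}$, the set $A_i$, the node $g_{i-1}$ (if $i>1$), and the nodes $u$ that have $i$ as an index. None of these is adjacent to $\hat A_{i+1}$, a contradiction.

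*Proof of the claim, "only if".* The model $M-M_n$ is closed under composition, because for a statement of $M_i$ the set $A_i$ is the only one of $A_1,\dots,A_n$ contained in $z$. So it suffices to give a path that is active given $\hat z$ for each elementary statement outside $M-M_n$.

*Case 1:* The statement is $I(\alpha,z,\alpha')$, with $\alpha\in A_i$, $\alpha'\in A_l$ and $i\le l$. For $l=i$ use the common parent $h_{i-1}$, and for $l\ge i+2$ use $u_{il}$. For $l=i+1$ use

$$\alpha\leftarrow h_{i-1}\to r_i\to h_i\to\alpha'\ \text{ if }\delta_i\notin z,\qquad \alpha\to t_i\leftarrow g_i\to\alpha'\ \text{ if }\delta_i\in z.$$

Each of these paths ends with an arrow into $\alpha'$.

*Case 2:* The statement is $I(\beta,z,\alpha)$, with $\alpha\in A_{i+1}$ and $0\le i<n$. Let $P_l$ be the path $\beta\leftarrow h_0\to r_1\to\cdots\to h_l$. It is active when $\delta_1,\dots,\delta_l\notin z$. For $i=0$ use $P_0\to\alpha$. For $i\ge1$ use the first subcase that applies.

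*Subcase 2.1:* $z$ meets some $A_l$ with $l<i$. Take the least such $l$ and $\epsilon\in z\cap A_l$. Use $P_{l-1}\to\epsilon\leftarrow u_{l,i+1}\to\alpha$.

*Subcase 2.2:* $\delta_i\notin z$. Use $P_i\to\alpha$.

*Subcase 2.3:* There is $\epsilon\in A_i-z$. Use $P_{i-1}\to\epsilon\to t_i\leftarrow g_i\to\alpha$.

*Subcase 2.4:* $A_i\subseteq z$. Since the statement is not in $M_i$, the set $z$ contains some $\epsilon\in A_l$ with $l\ge i+2$. Use $P_{i-1}\to\delta_i\leftarrow u_{il}\to\epsilon$, followed by the reverse of the path from $\alpha$ to $\epsilon$ in Case 1. The two parts share only $\epsilon$, which is head-to-head and belongs to $z$. □

Lemma 4.4 applies in particular to axioms that hold in all DAGs. This is the finite form of the conjecture in [1], and it shows that every finite 1-exact set must contain a false axiom.

## 5. EXTENSIONS OF THE AXIOMATIZABILITY THEOREM

Axiom (2) is not the only false axiom that can be used for single consequences. The next theorem identifies all of them.

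**THEOREM 5.1:** An axiom belongs to some 1-exact set iff it holds in every comb.

**Proof:** Suppose that the axiom holds in every comb, and add it to **T**. All single consequences remain derivable. By Lemma 3.2, every other statement has a counterexample that is a comb, and so remains underivable.

Conversely, let **A** be 1-exact. Let $H$ be a comb with node set $V$, ends $\alpha,\beta$ and set of tips $z$. It violates $I(\alpha,z,\beta)$. As in Lemma 4.3, two uses of exactness give a model $M$ of **A** and a DAG $G$ such that $M_V(H)\subseteq M\subseteq M_V(G)$ and $G$ violates $I(\alpha,z,\beta)$.

By Lemma 4.2(a), an active path of $G^*$ between $\alpha$ and $\beta$ runs along the spine and has the same head-to-head nodes. Each of these has a directed path in $G^*$ to a tip. By Lemma 4.2(a) again, this directed path cannot start along the spine, so it runs along the whole tooth. Lemma 4.2(b) now gives $M=M_V(H)$. Hence the axioms of **A** hold in $H$. □

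The same proof shows that the axioms true in all combs form a 1-exact set, which therefore contains every other one.

Forbidding hidden nodes creates additional single consequences. For example, $I(\alpha,\emptyset,\gamma\delta)$ and $I(\alpha\beta,\emptyset,\delta)$ imply $I(\alpha,\beta\gamma,\delta)$ in DAGs with just these four nodes. The implication fails in $\alpha\to\beta\leftarrow h\to\gamma\leftarrow\delta$. One rule that mentions $V$ accounts for the entire difference:

(3) $I(\alpha,z,\beta)\ \&\ I(\alpha,w,\beta)\to I(\alpha,zw,\beta)$ or $I(\alpha,V-\alpha\beta,\beta)$

**THEOREM 5.2:** A statement is derivable from $S$ over $V$ by **T** and (3) iff it is obeyed by every DAG that has node set exactly $V$ and obeys $S$.

**Proof:** We first check (3) in a forest with node set $V$. If $I(\alpha,V-\alpha\beta,\beta)$ fails, the path between $\alpha$ and $\beta$ is a single edge or has the form $\alpha\to\gamma\leftarrow\beta$. In the first case the antecedents are false. In the second they say that neither $z$ nor $w$ contains $\gamma$ or a descendant of $\gamma$, so $I(\alpha,zw,\beta)$ holds. Since Lemma 3.2 adds no nodes, every derivable statement is obeyed by all the DAGs in question.

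For the converse we repeat Lemma 3.6 for models that also satisfy (3), without using hidden nodes. By Lemma 3.5(b) and (c), the restrictions to $L\gamma$ and $R\gamma$ satisfy (3) relative to their own sets of variables. Joining the two forests adds no nodes. So only the monotone case needs attention.

Suppose that the path in Lemma 3.3 has $k\ge3$. As it has no chords, composition and weak union give $I(\nu_0,\nu_1,\nu_3)$ and $I(\nu_0,\nu_2,\nu_3)$. Rule (3) and monotonicity give $I(\nu_0,\nu_1\nu_2,\nu_3)$, which the proof of that lemma excludes. Hence $k\le2$. The DAG of that lemma can then be replaced by $\nu_0\to\nu_1$ or by $\nu_0\to\nu_1\leftarrow\nu_2$, which obeys the same statements over $V$. □

## 6. CONCLUSIONS

The single consequences of d-separation have a short finite calculus: the gaussoid axioms and the bottleneck axiom, with rule (3) added when there are no hidden nodes. In particular, the calculus derives every instance of the unbounded family $R_0(n)$ of [1]. It works because one dependency can always be witnessed in a comb, so a derivation may assume anything that is true of combs.

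Two dependencies behave differently. Two active paths can cover an arbitrary thin DAG, and thin DAGs are already too rich for finitely many axioms. Our proof of this uses the fact that axioms are inherited by restrictions. We do not know whether rules that mention $V$, as (3) does, can give finite exact systems for two or more disjuncts.
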